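# A GROTHENDIECK-TYPE THEOREM FOR UNIFORMLY CONTINUOUS MONOTONE OPERATORS AND CRITERIA FOR GENERIC PARAMETRIC WELL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, variational inequalities with everywhere defined monotone operators are studied on bounded closed convex sets that need not be weakly compact. It is proved that a monotone operator on a $C^*$-algebra which is uniformly continuous on bounded sets maps them to relatively weakly compact sets, so that its variational inequalities always have approximate solutions. It is also proved that all locally Lipschitz monotone problems in a Banach space are parametrically well-posed at a generic right-hand side if and only if the space has the Radon-Nikodým property and all its skew operators are weakly compact. In the James spaces $J_p$, $p\ge2$, the exact modulus of continuity at which generic well-posedness breaks down is found.

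2020 Mathematics Subject Classification: 49K40, 47H05, 47J20, 46B20.

Keywords and phrases: parametric well-posedness, monotone operator, approximate solution, $C^*$-algebra, James space.

## 1. Introduction

Well-posedness asks that approximate solutions of a problem exist and are forced to converge. The notion goes back to Tykhonov [1] for minimization. It was later carried over to variational inequalities [2], quasivariational inequalities [3] and parametric families [4]. In 2011, Wang and Cheng [5] considered quasivariational-like inequalities in arbitrary Banach spaces. Under continuity assumptions, they showed that parametric well-posedness holds exactly when the sets of approximate solutions are nonempty and their diameters tend to zero. Their sufficient conditions on the data assume a compact ground set, which leaves the question of when these two requirements hold without compactness.

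For minimization, the first requirement is automatic, and the second holds after a generic linear perturbation on sets with the Radon-Nikodým property [6]. For monotone variational inequalities on weakly compact sets, one has the existence theory of Hartman and Stampacchia [7] and the generic continuity theory of Kenderov [8]. Without weak compactness even approximate solutions may be missing, a phenomenon that goes back to the skew operator of Gossez on $\ell^1$ [9]. In 1999, Bauschke and Borwein [10] determined which bounded linear monotone operators are free of this pathology. For general maximal monotone operators there are counterexamples on $c_0$, on $\ell^1$ and on the James space [11-13].

In this paper, we show that the nonlinear theory extends well beyond weak compactness, and that its range is governed by the modulus of continuity of the operator. Operators are defined on the whole space, constraint sets are bounded, closed and convex, and the parameter is the right-hand side. The main results are as follows.

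(a) All locally Lipschitz monotone problems in $E$ have approximate solutions if and only if every skew linear operator $E\to E^*$ is weakly compact. They are all generically well-posed if and only if $E$ also has the Radon-Nikodým property (Theorems 3.1 and 3.2).

(b) Let $E$ be a $C^*$-algebra or its self-adjoint part, such as $c_0$, $C[0,1]$ or $L^\infty$. A monotone operator that is uniformly continuous on bounded sets maps them to relatively weakly compact sets, and it is uniformly continuous on them for a Hilbertian seminorm. Approximate solutions always exist, and for a generic parameter every approximating sequence is Cauchy in that seminorm (Theorem 4.2).

(c) In the James space $J_p$, $p\ge2$, generic well-posedness holds for monotone operators with modulus $o(\omega_p)$ on balls. Approximate solutions can be missing for modulus $O(\omega_p)$. Here $\omega_2(t)=t\log(1/t)$, and $\omega_p(t)=t^{1/(p-1)}$ for $p>2$ (Theorem 5.1).

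For linear operators, the weak compactness in (b) is a theorem of Grothendieck [14] and Akemann [15]. Related results for derivatives of smooth functions are in [16, 17], but a monotone operator need not be a derivative. From (b) we also obtain a minimax theorem with no compactness assumption. The constraint set is fixed throughout, except for the moving sets in Remark 5.1.

## 2. Preliminaries

Let $E$ be a real Banach space and $B_R$ its closed ball of radius $R$ about $0$. Throughout, $K$ is a nonempty bounded closed convex subset of $E$, $d_K$ is its diameter, and $\widetilde K$ is its weak\* closure in $E^{**}$. Let $A:E\to E^*$ be continuous and *monotone*, i.e., $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in E$. For $x\in E^*$, we consider the problem

$(VI)_x$ Find $u\in K$ such that $\langle Au-x,u-v\rangle\le0$, $\forall v\in K$.

This is the problem of [5] with $F\equiv K$, $\eta(u,v)=u-v$ and $f(x,u,h)=\langle Au-x,h\rangle$. Its solution set is denoted by $Q(x)$, and we put

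$$g(x,u)=\sup_{v\in K}\langle Au-x,u-v\rangle,\qquad Q_\varepsilon(x)=\{u\in K:g(x,u)\le\varepsilon\}.$$

**Definition 2.1.** A sequence $\{u_n\}\subseteq K$ is *approximating* for $(VI)_x$ if $g(x_n,u_n)\to0$ for some $x_n\to x$. The family $\{(VI)_x\}$ is *parametrically well-posed at* $x$ if $Q(x)$ is a single point and all approximating sequences converge to it. The family is *generically well-posed* if this holds for all $x$ in a dense $G_\delta$ subset of $E^*$.

Since $|g(x,u)-g(y,u)|\le d_K\|x-y\|$, a sequence is approximating exactly when $g(x,u_n)\to0$. Thus the criterion of [5, Theorem 3.2] for well-posedness at $x$ becomes

$$Q_\varepsilon(x)\ne\varnothing,\ \forall\varepsilon>0,\quad\text{and}\quad\lim_{\varepsilon\to0}\operatorname{diam}Q_\varepsilon(x)=0.\tag{2.1}$$

**Definition 2.2.** Let $|\cdot|$ be a continuous seminorm on $E$. The set $K$ has the *Radon-Nikodým property* (RNP) *for* $|\cdot|$ if every nonempty $C\subseteq K$ has nonempty slices $\{u\in C:\langle\xi,u\rangle>\alpha\}$, $\xi\in E^*$, of arbitrarily small $|\cdot|$-diameter. When no seminorm is named, the norm is meant. The space $E$ has the RNP if every $K$ has it.

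Hilbert spaces and separable dual spaces have the RNP [18, Chapter 5].

A maximal monotone operator $T:E\to2^{E^*}$ is *of type* (NI) if $\inf\{\langle y-x,u-z\rangle:y\in Tu\}\le0$ for all $(z,x)\in E^{**}\times E^*$.

**Lemma 2.1** [19, 20]. *If $T$ is maximal monotone of type* (NI), *then for all $(u,x)\in E\times E^*$,*

$$\inf\Big\{\tfrac12\|v-u\|^2+\tfrac12\|y-x\|^2+\langle y-x,v-u\rangle:y\in Tv\Big\}=0.$$

We say that $A$ satisfies *Condition N* on $K$ if

$$\inf_{u\in K}\langle Au-x,u-z\rangle\le0,\qquad\forall x\in E^*,\ \forall z\in\widetilde K.$$

The next lemma reduces well-posedness to this condition. Its second part uses Kenderov's slicing argument [8].

**Lemma 2.2.** *Suppose that $A$ satisfies Condition N on $K$.*

(i) *$Q(x)\ne\varnothing$ for a dense set of $x$, and $Q_\varepsilon(x)\ne\varnothing$ for all $x$ and all $\varepsilon>0$.*

(ii) *If $K$ has the RNP for $|\cdot|$, then for all $x$ in a dense $G_\delta$ set, the $|\cdot|$-diameter of $Q_\varepsilon(x)$ tends to $0$ with $\varepsilon$. In particular, if $K$ has the RNP, then $\{(VI)_x\}$ is generically well-posed.*

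**Proof.** Let $T=A+N_K$, where $N_K$ is the normal cone. Then $y\in Tu$ means $u\in Q(y)$.

If $z\in E^{**}\setminus\widetilde K$, the functionals $\xi$ with $\langle\xi,z\rangle>\sup_K\xi$ form a nonempty open set. By the Bishop-Phelps theorem, one of them attains its supremum on $K$ at some $u$. Then $Au+t\xi\in Tu$ for $t>0$, and $\langle Au+t\xi-x,u-z\rangle\to-\infty$ as $t\to\infty$.

Consequently, a pair $(z,x)\in E\times E^*$ that is monotonically related to $T$ has $z\in K$. Testing it at $z+t(v-z)$, $v\in K$, and letting $t\to0^+$ gives $z\in Q(x)$. So $T$ is maximal monotone, and by the previous paragraph and Condition N it is of type (NI).

(i) Apply Lemma 2.1 to $T/\lambda$ at $(u,x/\lambda)$, where $u\in K$ and $\lambda>0$. We get $y$ and $v\in Q(y)$ with $(\|y-x\|/\lambda-\|v-u\|)^2\le1$. Hence $\|y-x\|\le\lambda(d_K+1)$ and $g(x,v)\le\lambda d_K(d_K+1)$. Let $\lambda\to0$.

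(ii) Let $G_n$ be the open set of all $x$ having a neighborhood $O$ such that $Q(O)=\bigcup_{y\in O}Q(y)$ has $|\cdot|$-diameter less than $1/n$. Given a nonempty open set $O$, choose a slice $\{u\in Q(O):\langle\xi,u\rangle>\alpha\}$ of $|\cdot|$-diameter less than $1/n$, and a point $u\in Q(y)$, $y\in O$, in it. Fix $t>0$ with $y'=y+t\xi\in O$. For $v\in Q(y'')$, monotonicity gives

$$0\le\langle y''-y,v-u\rangle\le t\langle\xi,v-u\rangle+d_K\|y''-y'\|.$$

Thus $v$ lies in the slice when $y''$ is near $y'$. So $y'\in G_n$, and $G_n$ is dense.

If $u\in Q_\varepsilon(x)$, monotonicity gives $\langle y-x,v-u\rangle\ge-\varepsilon$ whenever $v\in Q(y)$. By Lemma 2.1, some such pair satisfies $\|v-u\|^2+\|y-x\|^2<4\varepsilon$. This proves the assertion for every $x\in\bigcap_nG_n$. □

**Lemma 2.3.** *If $M\subseteq E^*$ is relatively weakly compact and $z\in\widetilde K$, then*

$$\inf_{v\in K}\sup_{y\in M}|\langle y,v-z\rangle|=0.$$

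**Proof.** By the Mackey-Arens theorem, $\widetilde K$ is also the closure of $K$ for uniform convergence on weakly compact absolutely convex subsets of $E^*$. By Krein's theorem, $M$ lies in such a set. □

Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real function $h$ of indices $i_1<\dots<i_r$, we write $\operatorname{Lim}h=\lim_{i_1,\mathcal U}\cdots\lim_{i_r,\mathcal U}h$. This operation is linear and order preserving, and it is unchanged by inserting indices on which $h$ does not depend.

## 3. Parametric Well-posedness for Locally Lipschitz Operators

In this section, we show that locally Lipschitz problems have no obstruction other than the linear one. A bounded linear operator $S:E\to E^*$ is *skew* if $\langle Su,u\rangle=0$ for all $u$. We need the following theorem of Lindenstrauss.

**Lemma 3.1** [18, Theorem 7.2]. *If $f:E\to E^*$ is Lipschitz and its restriction to a closed subspace $Z$ is linear, then this restriction extends to a bounded linear operator $E\to E^*$.*

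**Theorem 3.1.** *For a Banach space $E$, the following are equivalent:*

(i) *every skew operator $E\to E^*$ is weakly compact;*

(ii) *for every locally Lipschitz monotone $A:E\to E^*$ and every $K$, the set $Q_\varepsilon(x)$ is nonempty for all $x\in E^*$ and $\varepsilon>0$.*

*If they hold, then for every such $A$ and $K$, $(VI)_x$ is solvable for a dense set of $x$. If in addition $K$ has the RNP, the family is generically well-posed.*

**Proof.** "(ii)⇒(i)" Let $S$ be skew and not weakly compact. Suppose that $\langle S^*z,z\rangle=0$ for all $z\in E^{**}$. Then $\langle S^*z,w\rangle=-\langle S^*w,z\rangle$ on $E^{**}$, so $S^*$ is weak\*-to-weak continuous and $S$ is weakly compact, a contradiction. Hence, changing the sign of $S$ if necessary, we have $\langle S^*z,z\rangle=-2$ for some $z$. Put

$$K=\{u\in E:\|u\|\le\|z\|,\ \langle S^*z,u\rangle\le-1\}.$$

By Goldstine's theorem, $z\in\widetilde K$. For $A=S$ and every $u\in K$, we get $g(0,u)\ge\langle Su,u-z\rangle\ge1$. So (ii) fails.

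"(i)⇒(ii)" By Lemma 2.2, all remaining assertions follow from Condition N. Suppose that for some $x\in E^*$ and $z\in\widetilde K$,

$$\theta(u):=\langle Au-x,u-z\rangle\ge\gamma>0,\qquad\forall u\in K.$$

Then $d_K>0$. Put $\kappa=\gamma/(4d_K)$. Ekeland's principle gives $u_0\in K$ with

$$\theta(u)\ge\theta(u_0)-\kappa\|u-u_0\|,\qquad\forall u\in K.\tag{3.1}$$

Let $A$ be $\Lambda$-Lipschitz on $u_0+B_{3r}$.

We first pass to a separable subspace. Let $Z_1=\mathbb Ru_0$. Given a separable subspace $Z_n$, the closed span $Y_n$ of $A(Z_n)\cup\{x\}$ is separable. Thus some sequence in $K$ converges to $z$ pointwise on $Y_n$. Let $Z_{n+1}$ be spanned by $Z_n$ and this sequence. Let $Z$ and $Y$ be the closures of $\bigcup Z_n$ and $\bigcup Y_n$. Then $A(Z)\cup\{x\}\subseteq Y$. By weak\* compactness, the weak\* closure of $K\cap Z$ in $Z^{**}$ contains a point $z_0$ with

$$\langle y|_Z,z_0\rangle=\langle y,z\rangle,\qquad\forall y\in Y.\tag{3.2}$$

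Next, we smooth $A$ along $Z$. Choose $\epsilon\in(0,r)$ such that $\tau:=\Lambda\epsilon d_K<\min\{\kappa r/2,\gamma/2\}$. Let $\{h_k\}$ be dense in the unit ball of $Z$. Let $\xi_k$, $k\ge1$, be independent random variables with smooth densities supported in $[-\epsilon2^{-k},\epsilon2^{-k}]$. Define

$$\bar Au=\mathbb E\,A\Big(u+\sum_k\xi_kh_k\Big),\qquad\bar\theta(u)=\langle\bar Au-x,u-z\rangle,\qquad u\in u_0+B_{2r}.$$

The operator $\bar A$ is monotone and $\Lambda$-Lipschitz, and it maps points of $Z$ into $Y$. Also $|\bar\theta-\theta|\le\tau$ at points of $K$.

Apply Ekeland's principle to $\bar\theta$ on $K\cap Z\cap(u_0+B_r)$. We obtain a point $u$ that minimizes $\bar\theta+2\kappa\|\cdot-u\|$ on this set and satisfies $\bar\theta(u)+2\kappa\|u-u_0\|\le\bar\theta(u_0)$. By (3.1), $\kappa\|u-u_0\|\le2\tau$, so $\|u-u_0\|<r$.

For each $k$, the map $t\mapsto\bar A(u+\sum_{i\le k}t_ih_i)$ is a convolution with a smooth density, so it is differentiable in norm at $0$. Since $\bar A$ is Lipschitz, the norm limit

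$$Lh=\lim_{t\to0}t^{-1}\big(\bar A(u+th)-\bar Au\big)$$

therefore exists for every $h\in Z$. It defines a bounded linear operator $L:Z\to Y$ with $\langle Lh,h\rangle\ge0$. Differentiating $\bar\theta$ at $u$ toward $v\in K\cap Z$, we get

$$\langle L(v-u),u-z\rangle+\langle\bar Au-x,v-u\rangle\ge-2\kappa d_K=-\gamma/2.\tag{3.3}$$

We claim that the operator $L_0:Z\to Z^*$, $L_0h=(Lh)|_Z$, is weakly compact. The map $h\mapsto w^*\text{-}\lim_{n,\mathcal U}n(\bar A(u+h/n)-\bar Au)$ is Lipschitz on $E$ and equals $L$ on $Z$. By Lemma 3.1, $L$ extends to a bounded linear operator $E\to E^*$. The skew part of this extension is weakly compact by (i), and hence so is the skew part of $L_0$. The symmetric part of $L_0$ is positive, so it factors through a Hilbert space. This proves the claim.

Let $\delta>0$. By Lemma 2.3 in $Z$ and (3.2), there is $v\in K\cap Z$ with

$$|\langle L(v-u),v-z\rangle|<\delta,\qquad|\langle\bar Au-x,v-z\rangle|<\delta.$$

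For this $v$, the left side of (3.3) is at most

$$-\langle L(v-u),v-u\rangle-\bar\theta(u)+2\delta\le-\gamma+\tau+2\delta.$$

This contradicts (3.3) when $\delta$ is small. □

**Theorem 3.2.** *The family $\{(VI)_x\}$ is generically well-posed for every locally Lipschitz monotone $A:E\to E^*$ and every $K$ if and only if $E$ has the RNP and every skew operator $E\to E^*$ is weakly compact.*

**Proof.** By Theorem 3.1, only the necessity of the RNP remains. If it fails, some $K$ has all its slices of diameter at least a fixed positive number. For $A=0$, every set $Q_\varepsilon(x)$ contains a slice of $K$, so (2.1) fails at every $x$. □

**Remark 3.1.** For linear $A$, the role of skew operators was identified in [10]. The descent step (3.3) is close in spirit to the Newton direction of Marcotte and Dussault [21] in finite dimensions.

**Example 3.1.** The two conditions in Theorem 3.2 are independent. The space $\ell^1$ satisfies only the first [9, 10], and $C[0,1]$ satisfies only the second [14]. Together they do not imply reflexivity: the James space $J_2$ satisfies both, by Theorem 5.1 below and the first part of the proof of Theorem 3.1. See [22] for the linear theory in James-type spaces.

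## 4. Parametric Well-posedness for Uniformly Continuous Operators on $C^*$-algebras

Call a sequence $\{e_n\}\subseteq E$ *admissible* if $\|\sum a_ne_n\|\le\max|a_n|$ for all finitely supported real sequences $\{a_n\}$. The space $E$ has Pełczyński's *property* (V) if a bounded set $M\subseteq E^*$ is relatively weakly compact whenever $\sup_{y\in M}|\langle y,e_n\rangle|\to0$ for every admissible sequence. A *uniform embedding* is an injective map that is uniformly continuous together with its inverse.

The next lemma is the interlacing argument of Raynaud [23] and Kalton [24]. We include the short proof.

**Lemma 4.1.** *Let $f$ be a bounded map from the increasing $l$-tuples of integers into a Hilbert space. Suppose that $\|f(\sigma)-f(\tau)\|\le\delta$ whenever $\sigma_1<\tau_1<\sigma_2<\dots<\sigma_l<\tau_l$, where $\delta>0$. Then there is $\sigma$ such that $\|f(\sigma)-f(\tau)\|<2\delta$ for some tuples $\tau$ with $\tau_1$ arbitrarily large.*

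**Proof.** Let $\bar f$ be the iterated weak limit of $f$ along $\mathcal U$. Fix any way of merging two disjoint tuples $\sigma,\tau$ into one increasing tuple. Each successive limit of $\langle f(\sigma),f(\tau)\rangle$ replaces one factor by a weak limit, so $\operatorname{Lim}\langle f(\sigma),f(\tau)\rangle=\|\bar f\|^2$. Hence $\operatorname{Lim}\|f(\sigma)-f(\tau)\|^2$ does not depend on the merging. It is at most $\delta^2$ for the alternating one, and therefore also when all of $\sigma$ precedes $\tau$. □

**Theorem 4.1.** *Suppose that $E$ has property* (V) *and that the unit ball of $E^*$ embeds uniformly into a Hilbert space. If $A:E\to E^*$ is monotone and uniformly continuous on bounded sets, then $A(B_R)$ is relatively weakly compact for every $R>0$.*

**Proof.** By uniform continuity, $A$ is bounded on balls. Let $R\ge1$ and $C=\sup_{B_R}\|Au\|$, and suppose that the conclusion fails. By property (V), after passing to a subsequence and changing signs, we have $\beta>0$, points $u_n\in B_R$ and an admissible sequence $\{e_n\}$ with $\langle Au_n,e_n\rangle\ge2\beta$. Since $\sum_m|\langle Au_n,e_m\rangle|\le C$, Rosenthal's lemma [25] lets us pass to a further subsequence such that

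$$\langle Au_n,e_n\rangle\ge2\beta,\qquad\sum_{m\ne n}|\langle Au_n,e_m\rangle|\le\beta,\qquad\forall n.\tag{4.1}$$

Fix $t>0$ and put $s_n=e_1+\dots+e_n$. For an increasing $2k$-tuple $\sigma$, define

$$w_\sigma=\frac tk\Big(\sum_{j=k+1}^{2k}s_{\sigma_j}-\sum_{j=1}^ks_{\sigma_j}\Big).$$

The coefficient of $e_m$ in $w_\sigma$ lies in $[0,t]$. It vanishes for $m\le\sigma_1$, and it equals $t$ for $m=\sigma_{k+1}$. Hence $\|w_\sigma\|\le t$, and $w_\sigma\to0$ weakly as $\sigma_1\to\infty$. If $\sigma$ and $\tau$ alternate as in Lemma 4.1, the intervals $(\sigma_j,\tau_j]$ are disjoint, so $\|w_\sigma-w_\tau\|\le t/k$.

Compose $\sigma\mapsto Aw_\sigma$ with a uniform embedding of a ball containing $A(B_t)$ into a Hilbert space, and take $k$ large. Lemma 4.1 gives a functional $q=Aw_\sigma$ and tuples $\tau$ with $\tau_1\to\infty$ such that

$$\|Aw_\tau-q\|\le\frac1{t+R}.$$

For these $\tau$, monotonicity yields

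$$\langle Av,w_\tau-v\rangle\le\langle Aw_\tau,w_\tau-v\rangle\le\langle q,w_\tau-v\rangle+1,\qquad\forall v\in B_R.\tag{4.2}$$

First fix $v$ and let $\tau_1\to\infty$. We get

$$\langle q,v\rangle\le\langle Av,v\rangle+1\le CR+1,\qquad\forall v\in B_R.\tag{4.3}$$

Next take $v=u_n$ in (4.2), where $n=\tau_{k+1}$. By (4.1), $\langle Au_n,w_\tau\rangle\ge t\beta$. Using (4.3) at $-u_n$, we obtain

$$t\beta-CR\le\langle q,w_\tau\rangle+CR+2.$$

Letting $\tau_1\to\infty$ gives $t\beta\le2CR+2$. This is impossible, because $t$ was arbitrary. □

We regard a $C^*$-algebra as a real Banach space, identifying complex functionals with their real parts. A positive functional $\varphi$ defines the Hilbertian seminorm $|h|_\varphi=\varphi(h^*h+hh^*)^{1/2}$. In the commutative case, this is the $L^2$ seminorm of a finite measure. We use three known facts.

(F1) Every $C^*$-algebra has property (V) (Pfitzner [26]).

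(F2) The unit ball of its dual embeds uniformly into a Hilbert space by the noncommutative Mazur map (see Ricard [27]).

(F3) For each relatively weakly compact set $M$ in its dual, there is a positive functional $\varphi$ such that $\sup_{y\in M}|\langle y,h\rangle|\to0$ as $|h|_\varphi\to0$ with $\|h\|\le1$ (Akemann [15]).

**Theorem 4.2.** *Let $E$ be a $C^*$-algebra or its self-adjoint part. Let $A:E\to E^*$ be monotone and uniformly continuous on bounded sets. Then:*

(i) *$A$ maps bounded sets to relatively weakly compact sets;*

(ii) *there is a positive functional $\varphi$ such that, on each bounded set, $A$ is uniformly continuous from $|\cdot|_\varphi$ to the norm of $E^*$;*

(iii) *for every $K$, $Q_\varepsilon(x)\ne\varnothing$ for all $x$ and $\varepsilon>0$, and $(VI)_x$ is solvable for a dense set of $x$;*

(iv) *for every $K$ and all $x$ in a dense $G_\delta$ set, every approximating sequence $\{u_n\}$ is $|\cdot|_\varphi$-Cauchy, and $Au_n$ converges in norm to a limit independent of the sequence;*

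(v) *if $K$ has the RNP, then $\{(VI)_x\}$ is generically well-posed.*

**Proof.** For (i) and (ii), the self-adjoint case reduces to the other one by considering $P^*AP$, where $Ph=(h+h^*)/2$. Assertion (i) then follows from (F1), (F2) and Theorem 4.1.

For (ii), let $\varphi_n$ be given by (F3) for $A(B_n)$, normalized so that $\|\varphi_n\|\le1$, and put $\varphi=\sum2^{-n}\varphi_n$. Let $u,v\in B_R$, $\|h\|\le1$ and $0<t\le1$. Let $\omega$ be the modulus of continuity of $A$ on $B_{R+1}$. From $\langle A(u+th)-Av,u+th-v\rangle\ge0$, we obtain

$$\langle Av-Au,h\rangle\le\omega(t)+\frac2t\sup_{y\in A(B_{R+1})}|\langle y,u-v\rangle|.$$

Take the supremum over $h$. The right side is made small by choosing first $t$ and then $|u-v|_\varphi$ small.

Finally, Lemma 2.3 with $M=A(K)-x$ gives Condition N on every $K$. Every $K$ has the RNP for $|\cdot|_\varphi$, because slices can be pulled back from the Hilbert space associated with this seminorm. Thus (iii)-(v) follow from Lemma 2.2 and (ii). □

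**Corollary 4.1.** *Let $E_1,E_2$ be two $C^*$-algebras, or the self-adjoint parts of two $C^*$-algebras. Let $\Phi:E_1\times E_2\to\mathbb R$ be convex in the first variable, concave in the second, and Fréchet differentiable with derivative uniformly continuous on bounded sets. Then for all nonempty bounded closed convex sets $K_i\subseteq E_i$,*

$$\inf_{u\in K_1}\sup_{w\in K_2}\Phi(u,w)=\sup_{w\in K_2}\inf_{u\in K_1}\Phi(u,w).$$

**Proof.** The operator $A=(\nabla_1\Phi,-\nabla_2\Phi)$ is monotone. By Theorem 4.2 with $K=K_1\times K_2$, there is $(u,w)\in Q_\varepsilon(0)$ for each $\varepsilon>0$. For all $(u',w')\in K$,

$$\Phi(u,w')-\Phi(u',w)\le\langle A(u,w),(u-u',w-w')\rangle\le\varepsilon.\qquad\square$$

**Remark 4.1.** Theorem 4.2 needs neither a Lipschitz condition nor a potential for $A$. It becomes false if uniform continuity is replaced by continuity and boundedness on bounded sets, as Example 5.1 shows.

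## 5. Parametric Well-posedness in James Spaces

In this section, we show that the admissible regularity depends on the space. For a real function $u$ on an ordered set, let

$$V_p(u)=\sup_{t_0<\dots<t_m}\Big(\sum_r|u(t_r)-u(t_{r-1})|^p\Big)^{1/p}.$$

The James space $J_p$ consists of the sequences $u=(u_n)_{n\ge0}$ with $u_0=0$ and $\|u\|=V_p(u)<\infty$. Let $e_n$, $n\ge1$, be the indicator of $\{k:k\ge n\}$. For $1<p<\infty$, the space $J_p$ is a separable dual space. Moreover, $e_n$ converges weak\* to some $e\notin J_p$, and $J_p^{**}=J_p\oplus\mathbb Re$ [28, 29].

Put $\omega_2(t)=t\log(1/t)$, and $\omega_p(t)=t^{1/(p-1)}$ for $p>2$. Moduli of continuity are compared as $t\to0^+$.

**Theorem 5.1.** *Let $E=J_p$, where $2\le p<\infty$.*

(i) *Let $A:E\to E^*$ be monotone with modulus of continuity $o(\omega_p)$ on every ball. Then for every $K$, $Q_\varepsilon(x)\ne\varnothing$ for all $x$ and $\varepsilon>0$, and $\{(VI)_x\}$ is generically well-posed.*

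(ii) *There are a monotone $A:E\to E^*$ with modulus $O(\omega_p)$ on every ball, and a set $K$, such that $Q_{1/4}(x)=\varnothing$ whenever $\|x\|<1/8$.*

The proof of (i) uses iterated limits in the manner of Brunel and Sucheston [30]. The lacunary sums in (i) and the estimate by scales in (ii) are classical devices in the theory of Young's integral [31].

**Proof of (i).** By Lemma 2.2, it suffices to check Condition N. Fix $x\in E^*$ and $z=a+\lambda e\in\widetilde K$, where $a\in E$. For each $N$, the convex sets $K$ and $a+\lambda\operatorname{conv}\{e_n:n\ge N\}$ cannot be strictly separated, so their distance is zero. Hence there are successive convex blocks $b_i$ of $\{e_n\}$ with $d(a+\lambda b_i,K)\to0$.

Clearly $b_i\to e$ weak\*. A finite sum $\sum c_ib_i$ is an average of vectors $\sum c_ie_{n_i}$ with $n_1<n_2<\cdots$. So its norm is at most the $p$-variation of the partial sums $0,c_1,c_1+c_2,\dots$.

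For $\mu\in\operatorname{conv}\{b_i\}$, put $W\mu=\lambda(A(a+\lambda\mu)-x)$. This map has a nondecreasing modulus $\omega=o(\omega_p)$. With $\mu=\frac1n\sum_{j=1}^nb_{i_j}$, uniform continuity gives

$$\inf_{u\in K}\langle Au-x,u-z\rangle\le\operatorname{Lim}\langle W\mu,\mu-e\rangle.\tag{5.1}$$

We first describe the right side by a function of one variable. For $0\le j\le n$, let $\psi_n(j/n)=\operatorname{Lim}\langle W\mu,b_l\rangle$, where the extra index $l$ is placed after exactly $j$ of the indices $i_1,\dots,i_n$. Replacing $m$ blocks of $\mu$ by other blocks changes $\mu$ by at most $2m/n$. Hence $|\psi_n(s)-\psi_n(t)|\le\omega(2|s-t|)$. Along a subsequence, $\psi_n$ therefore converges uniformly on its grid to a continuous function $\psi$ on $[0,1]$.

Since $b_l\to e$ weak\*, we have $\operatorname{Lim}\langle W\mu,e\rangle=\psi_n(1)$. Replacing $b_{i_j}$ in $\mu$ by a block whose index is inserted just before $i_j$ gives

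$$|\operatorname{Lim}\langle W\mu,b_{i_j}\rangle-\psi_n(j/n)|\le\omega(2/n).$$

So the right side of (5.1) tends to $\int_0^1\psi-\psi(1)$ along the subsequence. It remains to prove that $\psi$ is constant.

Let $F_1\ne F_2$ be increasing homeomorphisms of $[0,1]$, and let $\Gamma\in C^1[0,1]$. We claim that

$$\Big|\int_0^1(\psi\circ F_1-\psi\circ F_2)\,d\Gamma\Big|\le\omega\big(2V_p(F_1-F_2)\big)\,V_p(\Gamma).\tag{5.2}$$

Fix $0=t_0<\dots<t_m=1$. List in increasing order the $2n+m$ points $F_1^{-1}(j/n)$, $F_2^{-1}(j/n)$ and $t_r$, where $1\le j\le n$ and $1\le r\le m$. In case of ties, put $t_r$ last. Attach blocks with increasing indices to the listed points.

Let $\mu_i$ be the average of the blocks attached to $F_i$. Let $h$ be the sum of the blocks attached to the points $t_r$, with coefficients $\Gamma(t_r)-\Gamma(t_{r-1})$. Then $\|h\|\le V_p(\Gamma)$. Along the list, the partial sums of the coefficients of $\mu_i$ differ from the values of $F_i$ by a sequence of size at most $1/n$ and total variation at most $2$. Thus

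$$\|\mu_1-\mu_2\|\le V_p(F_1-F_2)+4n^{1/p-1}.$$

On the other hand,

$$\operatorname{Lim}\langle W\mu_i,h\rangle=\sum_r\psi_n\big(\lfloor nF_i(t_r)\rfloor/n\big)\big(\Gamma(t_r)-\Gamma(t_{r-1})\big).$$

Subtract these identities for $i=1,2$, let $n\to\infty$ along the subsequence, and refine the partition. This proves (5.2).

Fix a nonzero $\chi\in C_c^\infty(0,1)$. Extend $\psi$ continuously to $\mathbb R$, and let $\tilde\psi$ be a mollification of it whose radius is less than the distance from $\operatorname{supp}\chi$ to $\{0,1\}$. Let $H\ne0$ be smooth, with $\operatorname{supp}H\subseteq\operatorname{supp}\chi$ and $\|H'\|_\infty<1$. Let $\Gamma$ be smooth on $[-1,2]$; its norms below are taken on that interval.

Apply (5.2) to $F_1(t)=t+H(t-s)$, $F_2(t)=t$ and $\Gamma(t-s)$, and average over $s$ against the mollifier. Taylor's formula gives

$$\Big|\int\tilde\psi'H\Gamma'\,dt\Big|\le\omega(2V_p(H))\,V_p(\Gamma)+C\|H\|_\infty^2\|\Gamma'\|_\infty,\tag{5.3}$$

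where $C$ depends only on $\tilde\psi$. Put $I=\int\tilde\psi'\chi\,dt$. In both cases below, a small constant $c>0$ depending on $\chi$ ensures $\|H'\|_\infty<1$.

If $p>2$, take $H=cN^{-1}\chi\sin Nt$ and $\Gamma=-\cos Nt$. Then $V_p(H)=O(N^{1/p-1})$ and $V_p(\Gamma)=O(N^{1/p})$. As $N\to\infty$, the right side of (5.3) tends to $0$ and the left side tends to $c|I|/2$.

If $p=2$, take

$$H=c\,4^{-m}\chi\sum_{j=m}^{2m}2^{-j}\sin4^jt,\qquad\Gamma=-\sum_{j=m}^{2m}2^{-j}\cos4^jt.$$

Both trigonometric sums are $\frac12$-Hölder uniformly in $m$, since $\sum_j2^{-j}\min\{2,4^j\delta\}=O(\sqrt\delta)$. Hence $V_2(H)=O(4^{-m})$ and $V_2(\Gamma)=O(1)$. Also $\|H\|_\infty^2\|\Gamma'\|_\infty=O(16^{-m})$. So the right side of (5.3) is $o(m4^{-m})$.

On the left side, the product of the two trigonometric sums equals $(m+1)/2$ plus $O(m^2)$ terms with frequency at least $4^m$ and coefficient at most $2^m$. Since $\tilde\psi'\chi\in C_c^\infty$, the left side is $c\,4^{-m}\big((m+1)|I|/2+o(1)\big)$.

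In both cases $I=0$. Letting the radius of mollification tend to $0$ gives $\int\psi\chi'\,dt=0$ for every $\chi$. Hence $\psi$ is constant. □

**Proof of (ii).** Let $M_n(u)=\max_{0\le k\le n}u_k$, and write $\Delta a_n=a_n-a_{n-1}$. Define

$$\langle Au,v\rangle=\sum_{n\ge1}v_n\,\Delta M_n(u).\tag{5.4}$$

Since $\|v\|_\infty\le\|v\|$, we have $\|Au\|\le M_\infty(u)\le\|u\|$.

For $u,u'\in B_R$, put $H=u-u'$ and $D=M(u)-M(u')$. If $\Delta D_n>0$, then $M_n(u)=u_n$, and so $D_n\le H_n$. Similarly, $\Delta D_n<0$ implies $D_n\ge H_n$. Therefore

$$\langle Au-Au',u-u'\rangle=\sum H_n\Delta D_n\ge\sum D_n\Delta D_n\ge\tfrac12D_\infty^2\ge0,$$

and $A$ is monotone.

Let $K=\{u:\|u\|\le1,\ \lim_nu_n=1\}$. This set contains every $e_l$. For $u\in K$,

$$\langle Au,u\rangle=\sum M_n(u)\Delta M_n(u)\ge\tfrac12,\qquad\langle Au,e_l\rangle=M_\infty(u)-M_{l-1}(u)\to0.$$

Hence $g(x,u)\ge\frac12-2\|x\|$, and $Q_{1/4}(x)=\varnothing$ for $\|x\|<1/8$.

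It remains to estimate the modulus. Let $0<\delta=\|u-u'\|\le1/2$. The sign conditions above give $D_n=(1-\alpha_n)D_{n-1}+\alpha_nH_n$ for some $\alpha_n\in[0,1]$. Mark each $n\ge1$ independently with probability $\alpha_n$. Let $\rho(n)$ be the last marked index not exceeding $n$, or $0$ if there is none. Then $D_n=\mathbb EH_{\rho(n)}$ and $\rho$ is nondecreasing, so $V_p(D)\le\delta$. Also $V_1(D)\le2R$.

To estimate $\sum v_n\Delta D_n$, we may stop $D$ at a finite time, which does not increase its variations. Suppose that a sequence $G$ starts at $0$, is bounded by $b$ and has at most $N$ jumps. Summation by parts and Hölder's inequality give

$$\Big|\sum v_n\Delta G_n\Big|\le2bN^{1-1/p}\|v\|.\tag{5.5}$$

For $s=2^{-j}\delta$, $j\ge-1$, define a sequence $D^s$ as follows. It starts at $0$ and stays constant, except that it jumps to $D_n$ whenever $|D_n-D^s_{n-1}|\ge s$. Then $|D^s-D|\le s$, and $D^s$ has at most $\min\{2R/s,(\delta/s)^p\}$ jumps. Moreover, $D^{2\delta}=0$, and $D^s=D$ for small $s$. Applying (5.5) to each $D^s-D^{2s}$ and summing, we get

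$$\|Au-Au'\|\le C_R\sum_{s=2^{-j}\delta,\ j\ge0}\min\{s^{1/p},\ \delta^{p-1}s^{2-p}\}.$$

The terms with $s\le\delta^{p/(p-1)}$ contribute $O(\delta^{1/(p-1)})$. The other terms contribute $O(\delta^{1/(p-1)})$ if $p>2$, and $O(\delta\log(1/\delta))$ if $p=2$. □

The monotonicity inequality and the $p$-variation bound for the running maximum are familiar from the Skorokhod reflection problem [32, 33].

**Example 5.1.** Let $E$ be the space of convergent sequences $(u_n)_{n\ge1}$ with the supremum norm, and set $u_0=0$. This is the self-adjoint part of a $C^*$-algebra. The operator (5.4) is monotone and bounded on bounded sets. If $u^k\to u$, then the nonnegative sequences $\Delta M(u^k)$ converge coordinatewise to $\Delta M(u)$, and their sums converge to its sum. So they converge in $\ell^1$, and $A$ is norm continuous. The computation above gives $g(0,u)\ge1/2$ on $K=\{u:\|u\|_\infty\le1,\ \lim u_n=1\}$. Thus uniform continuity cannot be dropped from Theorem 4.2.

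**Remark 5.1.** The usual change of variable extends some of these results to quasivariational inequalities with $F(u)=m(u)+K$. Suppose that $I-m$ is a bi-Lipschitz bijection of $E$, and that $\hat A=A\circ(I-m)^{-1}$ is monotone and uniformly continuous on bounded sets. For $w=u-m(u)$,

$$d(u,F(u))=d(w,K),\qquad\sup_{v\in F(u)}\langle Au-x,u-v\rangle=\sup_{k\in K}\langle\hat Aw-x,w-k\rangle.$$

So approximating sequences in the sense of [5] correspond, up to null sequences, to those of Definition 2.1 for $\hat A$. Hence Theorem 4.2(iii), (v) and Theorem 5.1(i) apply to the quasivariational family whenever $\hat A$ satisfies their hypotheses.

## References

[1] A. N. Tykhonov, On the stability of the functional optimization problem, USSR Comput. Math. Math. Phys. 6 (1966), 28-33.

[2] R. Lucchetti and F. Patrone, A characterization of Tyhonov well-posedness for minimum problems, with applications to variational inequalities, Numer. Funct. Anal. Optim. 3 (1981), 461-476.

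[3] M. B. Lignola, Well-posedness and $L$-well-posedness for quasivariational inequalities, J. Optim. Theory Appl. 128 (2006), 119-138.

[4] Y. P. Fang and R. Hu, Parametric well-posedness for variational inequalities defined by bifunctions, Comput. Math. Appl. 53 (2007), 1306-1316.

[5] H.-J. Wang and C.-Z. Cheng, Parametric well-posedness for quasivariational-like inequalities, Far East J. Math. Sci. 55 (2011), 31-47.

[6] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978), 171-176.

[7] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271-310.

[8] P. S. Kenderov, Monotone operators in Asplund spaces, C. R. Acad. Bulgare Sci. 30 (1977), 963-964.

[9] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972), 88-92.

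[10] H. H. Bauschke and J. M. Borwein, Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators, Pacific J. Math. 189 (1999), 1-20.

[11] O. Bueno and B. F. Svaiter, A non-type (D) operator in $c_0$, Math. Program. 139 (2013), 81-88.

[12] H. H. Bauschke, J. M. Borwein, X. Wang and L. Yao, Construction of pathological maximally monotone operators on non-reflexive Banach spaces, Set-Valued Var. Anal. 20 (2012), 387-415.

[13] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487, 2026.

[14] A. Grothendieck, Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, Canad. J. Math. 5 (1953), 129-173.

[15] C. A. Akemann, The dual space of an operator algebra, Trans. Amer. Math. Soc. 126 (1967), 286-302.

[16] P. Hájek, Smooth functions on $c_0$, Israel J. Math. 104 (1998), 17-27.

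[17] Y. S. Choi, P. Hájek and H. J. Lee, Extensions of smooth mappings into biduals and weak continuity, Adv. Math. 234 (2013), 453-487.

[18] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[19] M. Marques Alves and B. F. Svaiter, On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces, J. Convex Anal. 18 (2011), 209-226.

[20] S. Simons, "Densities" and maximal monotonicity, J. Convex Anal. 23 (2016), 1017-1050.

[21] P. Marcotte and J.-P. Dussault, A note on a globally convergent Newton method for solving monotone variational inequalities, Oper. Res. Lett. 6 (1987), 35-42.

[22] D. H. Leung, Banach spaces with property (w), Glasgow Math. J. 35 (1993), 207-217.

[23] Y. Raynaud, Espaces de Banach superstables, distances stables et homéomorphismes uniformes, Israel J. Math. 44 (1983), 33-52.

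[24] N. J. Kalton, Coarse and uniform embeddings into reflexive spaces, Q. J. Math. 58 (2007), 393-414.

[25] J. Diestel, Sequences and Series in Banach Spaces, Springer, New York, 1984.

[26] H. Pfitzner, Weak compactness in the dual of a $C^*$-algebra is determined commutatively, Math. Ann. 298 (1994), 349-371.

[27] É. Ricard, Hölder estimates for the noncommutative Mazur maps, Arch. Math. 104 (2015), 37-45.

[28] R. C. James, Bases and reflexivity of Banach spaces, Ann. of Math. 52 (1950), 518-527.

[29] G. Pisier, Martingales in Banach Spaces, Cambridge Univ. Press, Cambridge, 2016.

[30] A. Brunel and L. Sucheston, On $J$-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975), 79-90.

[31] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936), 251-282.

[32] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979), 163-177.

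[33] A. Falkowski and L. Słomiński, SDEs with constraints driven by processes with bounded $p$-variation, Probab. Math. Statist. 35 (2015), 343-365.
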